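# Finite-time boundary stabilization of planar parabolic cascades with space-varying coefficients, for almost all distinct diffusions under geometric control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ reaction–diffusion equations in a smooth bounded domain of dimension one or two, with a Dirichlet input acting on the first state only. Each equation has its own diffusivity $d_ia_i(x)$. The reaction matrix $Q(x)$ is any smooth upper Hessenberg matrix whose subdiagonal does not vanish on the closed control region. We assume that this region observes each of the associated scalar wave equations. For almost every $(d_1,\dots,d_m)$ that keeps the diffusivities pointwise distinct, a modal feedback achieves any decay rate $\delta\ge1$ with overshoot at most $\exp(C\delta^\gamma)$, for any $\gamma>2/3$. Switching between these feedbacks brings the state to zero in any prescribed time. If the boundary is connected, all data are analytic and the hypotheses hold for the whole boundary, an arbitrarily short arc suffices. In dimension three the same holds with $\gamma>17/18$, provided that the profiles $a_i$ coincide and the subdiagonal is constant. The proof treats nonreal diffusion coefficients first, and returns to real ones through the subharmonicity of an observability determinant.

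## 1. Introduction

Parabolic cascades with one internal control are well understood when the control and coupling regions overlap. Carleman estimates then give null controllability for variable couplings and for different diffusion operators (González-Burgos and de Teresa (2010)). Boundary control is much less understood, especially in several space dimensions; see the survey Ammar-Khodja et al. (2011). The question matters for chemical and population models, in which species diffuse at different rates through a heterogeneous medium and only one of them can be supplied at the wall.

Kitsos and Fridman (2022a) stabilize one-dimensional cascades with distinct diffusions by internal actuators. They motivate this choice by the obstructions to boundary control. They also note that their modal transformation does not handle space-varying coefficients, and leave higher dimensions for future work. Boundary feedbacks on an interval were obtained under dissipativity conditions in Baccoli et al. (2015) and Kitsos and Fridman (2022b). See Lhachemi et al. (2025) for other one-dimensional heat cascades.

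The obstructions are arithmetic. Two equations in cascade on an interval, with $d_1\ne d_2$, are approximately controllable from an endpoint only if $\sqrt{d_2/d_1}$ is irrational (Fernández-Cara et al. (2010)). Their minimal null control time can take any value in $[0,\infty]$, although it vanishes for almost every ratio (Ammar Khodja et al. (2014)). Samb (2019) treats a space-dependent coupling in this setting. The null controllability proofs use the moment method, which requires summable reciprocal eigenvalues and so does not apply directly in higher dimensions.

The multidimensional results known to us concern approximate controllability (Olive (2014)), product domains (for instance Benabdallah et al. (2014)), or a common diffusion operator under geometric conditions (Alabau-Boussouira and Léautaud (2013)). We know of no published boundary null controllability result, with a single control, for distinct diffusions and space-varying couplings in a general planar domain.

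Here we prove such a result, under a geometric condition on the control region and for almost all admissible diffusion constants. The other coefficients and the domain are fixed, and are not assumed generic. The system may contain feedback loops, its diffusion operators need not commute, and no basis of eigenfunctions is assumed.

The approach has three steps.

1. We give the $d_i$ small, distinct arguments. A space-dependent Sylvester transformation then isolates a single resonant equation and yields a Hautus inequality.
2. We regard the observability determinant as a subharmonic function of the diffusion parameters. This bounds its small singular values on average over real parameters.
3. We show that one poorly observed state would generate too many small singular values.

The use of subharmonicity in a complexified parameter goes back to Herman (1983). The third step is in the spirit of interpolation determinants in transcendence theory. Other borrowed tools are credited where they appear.

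Section 2 describes the system and its modal decomposition. Section 3 contains the transformation, the main result (Theorem 1) and its proof. Section 4 gives an illustration and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the $L^2$ norm or the induced operator norm, and $\partial_\nu$ is the outward normal derivative. For a bounded operator $M$, we set $\sigma_l(M)=\inf_{\dim V=l}\|M|_V\|$, so that $\sigma_1\le\sigma_2\le\cdots$. The singular values of a compact operator, in decreasing order, are $s_l$. We write $\log^+=\max\{\log,0\}$. Positive constants $c,C$ may change from line to line, but never depend on the frequency scale $\Lambda$ or the rate $\delta$.

## 2. Problem statement

### 2.1 System and hypotheses

Let $\Omega\subset\mathbb R^n$ be bounded, connected and smooth, let $\Gamma\subset\partial\Omega$ be open and nonempty, and let $m\ge2$. Consider

$$
\begin{aligned}
\partial_tz_i&=d_i\operatorname{div}(a_i(x)\nabla z_i)+\sum_{l=1}^mq_{il}(x)z_l&&\text{in }\Omega,\quad i=1,\dots,m,\\
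z&=\operatorname{col}\{\mathbb 1_\Gamma u,0,\dots,0\}&&\text{on }\partial\Omega .
\end{aligned}\tag{1}
$$

The coefficients are real and smooth on $\overline\Omega$, and $a_i>0$. The matrix $Q=(q_{il})$ satisfies $q_{il}=0$ for $i>l+1$. We write $q_i=q_{i+1,i}$. The vector $d$ ranges over the open set

$$
\mathcal O=\{d\in(0,\infty)^m:\ d_ia_i(x)\ne d_la_l(x)\text{ for all }x\in\overline\Omega,\ i\ne l\}.
$$

Let $A_i=-\operatorname{div}(a_i\nabla\,\cdot)$ on $H^2\cap H_0^1$. We make three hypotheses.

**(H1)** The functions $q_1,\dots,q_{m-1}$ have no zeros on $\overline\Gamma$.

**(H2)** For all $i$, all $\mu\ge0$ and all $v\in H^2\cap H^1_0$,
$$\sqrt\mu\,\|v\|\le C\big(\|(A_i-\mu)v\|+\|\partial_\nu v\|_{L^2(\Gamma)}\big).$$

**(H3)** Either $n\le2$, or $n=3$, $a_1=\dots=a_m$ and $q_1,\dots,q_{m-1}$ are constant.

Hypothesis (H2) involves only scalar operators. It follows from exact observability of each wave equation $v_{tt}+A_iv=0$ from $\Gamma$ (Miller (2005)), and hence from the geometric control condition of Bardos et al. (1992). It always holds for $n=1$. For constant $a_i$, it holds in any domain if $\Gamma\supset\{x:(x-x_0)\cdot\nu>0\}$ for some $x_0$.

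On $L^2(\Omega;\mathbb C^m)$, define the adjoint operator and its observation by

$$
\mathcal A=\mathcal A(d)=\operatorname{diag}\{d_iA_i\}-Q^\top,\qquad \mathcal C\psi=a_1\partial_\nu\psi_1|_\Gamma .
$$

Put $c_0=1+\max|Q|$. The trace inequality $\|\partial_\nu v\|\le C\|v\|^{1/4}\|v\|_{H^2}^{3/4}$ gives

$$
\|\mathcal Ce^{-t\mathcal A}\|\le Ct^{-3/4}e^{2c_0t}.\tag{2}
$$

For $z^0\in L^2$ and $u\in L^\infty(0,T;L^2(\Gamma))$, the solution $z\in C([0,T];L^2)$ of (1) is therefore defined by

$$
\langle z(t),\psi\rangle=\langle z^0,e^{-t\mathcal A}\psi\rangle-d_1\int_0^t\langle u(s),\mathcal Ce^{-(t-s)\mathcal A}\psi\rangle\,ds .\tag{3}
$$

### 2.2 Modal decomposition and its difficulties

Since $\mathcal A$ is not self-adjoint, its spectrum must be cut at suitable places. The next lemma is a classical perturbation argument; compare Léautaud (2010). Throughout, $K=2^{20}$.

**Lemma 1.** *Let $n\le3$ and $d\in(0,\infty)^m$. For every large integer $j$ there is $\alpha_j\in[K^j,2K^j]$ such that $\|(\mathcal A-\lambda)^{-1}\|\le e^{C\sqrt{\alpha_j}}$ on the line $\operatorname{Re}\lambda=\alpha_j$.*

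*Proof:* Only $|\operatorname{Im}\lambda|\le2c_0$ needs attention. By Weyl's bound, some interval $[b-40c_0,b+40c_0]\subset[K^j,2K^j]$ contains $r\le CK^{j/2}$ eigenvalues of $\operatorname{diag}\{d_iA_i\}$. Move them to the right endpoint by adding an operator $F$ of rank at most $r$ and norm at most $80c_0$. Then $(\mathcal A+F-\lambda)^{-1}$ is uniformly bounded for $|\lambda-b|\le38c_0$.

On this disk, $g(\lambda)=\det(I-F(\mathcal A+F-\lambda)^{-1})$ satisfies
$$|g|\le C^r,\qquad\|(\mathcal A-\lambda)^{-1}\|\le C^{r+1}/|g(\lambda)|.$$
At $\lambda_0=b+2\mathrm ic_0$ we have $1/g=\det(I+F(\mathcal A-\lambda_0)^{-1})$, so $|g(\lambda_0)|\ge C^{-r}$.

Cartan's minimum modulus theorem (Levin (1996), Lecture 11) now gives $|g|\ge C^{-r}$ on $|\lambda-\lambda_0|\le5c_0$, outside disks of total diameter less than $c_0$. Some vertical line within distance $c_0$ of $b$ misses these disks. ∎

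Let $\Pi_j$ be the Riesz projection for $\operatorname{Re}\lambda<\alpha_j$, and let $X_j$ be its finite-dimensional range. For $\Pi=\Pi_j$, or $\Pi=\Pi_j-\Pi_i$ with $i<j$, Cauchy's formula and elliptic regularity give

$$
\|F(\mathcal A)\Pi\|+\|\mathcal CF(\mathcal A)\Pi\|\le e^{C\sqrt{\alpha_j}}\max|F| .\tag{4}
$$

Here $F$ is holomorphic on the rectangle $|\operatorname{Im}\lambda|\le2c_0$, with $\operatorname{Re}\lambda\in[-2c_0,\alpha_j]$ or $[\alpha_i,\alpha_j]$ respectively, and the maximum is taken there. Contour integration for $t\ge1/\alpha_j$, and (4) for smaller $t$, also give

$$
\|e^{-t\mathcal A}(I-\Pi_j)\|\le e^{C\sqrt{\alpha_j}}e^{-\alpha_jt}.\tag{5}
$$

The space $X_j$ is invariant under complex conjugation. Let $A_{(j)}$ and $C_{(j)}$ be the restrictions of $\mathcal A$ and $\mathcal C$ to its real part, and let $Z$ be the orthogonal projection of $z$ onto that space. By (3),

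$$
\dot Z=-A_{(j)}^\top Z-d_1C_{(j)}^\top u .\tag{6}
$$

We measure the controllability of (6) by a quantitative *Kalman index*. It is the least integer $p_j\ge1$, or $+\infty$ if there is none, such that

$$
\|\psi\|\le e^{p_j}\max_{0\le l\le p_j}\|\mathcal C(\mathcal A/\alpha_j)^l\psi\|\qquad\text{for all }\psi\in X_j .\tag{7}
$$

Our aim is the bound $p_j=O(\alpha_j^\gamma)$ with $\gamma<1$. Two examples show what stands in the way.

**Example 1.** Let $\Omega$ be a disk, $\Gamma=\partial\Omega$, $m=2$ and $a_i=1$, and let $q_{21}=1$ be the only nonzero entry of $Q$. Suppose that $d_1\mu=d_2\mu'$ for two different radial Dirichlet eigenvalues. Then $\mathcal A$ has two independent radial eigenfunctions with the same eigenvalue. Their observations are constants, so a nonzero combination is unobserved, and $p_j=\infty$ for large $j$. These resonant $d$ are dense. An exceptional set of diffusions is therefore unavoidable.

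**Example 2.** For the same system, $\dim X_j$ is of order $\alpha_j$. When the Kalman rank condition holds, the Cayley–Hamilton theorem limits the powers needed in (7) only by this dimension. That bound is not sublinear, and it says nothing about the constant in (7).

With space-varying coefficients there is a further difficulty: system (6) no longer splits into $m\times m$ blocks attached to scalar eigenfunctions.

## 3. Transformation and feedback law

### 3.1 Target system and main result

We now allow complex $d$, in a fixed compact set on which $d_l\neq0$, $|\arg d_l|\le\pi/8$, and the functions $d_la_l$ are pointwise distinct. Let $\Lambda$ be large, and put $k=\sqrt\Lambda$. Consider $\lambda\in\mathbb C$ with $\Lambda/4\le|\lambda|\le2K^3\Lambda$. We use the norm
$$\|\psi\|_\Lambda^2=\sum_l\Lambda^{2-2l}\|\psi_l\|^2.$$

Apply the transformation $\operatorname{col}\{\Lambda^{1-l}\psi_l\}=\mathcal T(x)\phi$, where $\mathcal T$ is upper triangular with unit diagonal and

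$$
\mathcal T_{li}=\prod_{j=l}^{i-1}\frac{\Lambda\,d_ia_i\,q_j}{\lambda\,(d_ja_j-d_ia_i)},\qquad l<i .
$$

Let $D=\operatorname{diag}\{d_la_l\}$, and let $J$ have the entries $J_{l,l+1}=q_l$ and zeros elsewhere. Then $\mathcal T$ solves the Sylvester equation
$$D^{-1}(\lambda+\Lambda J)\mathcal T=\lambda\mathcal TD^{-1}.$$
The matrices $\mathcal T^{\pm1}$ are uniformly bounded with their derivatives. By (H1), $|\mathcal T_{1i}|\ge c$ on $\Gamma$.

Rescale $(\mathcal A-\lambda)\psi$ in the same way and multiply by $\mathcal T^{-1}D^{-1}$. This gives the target system

$$
L_l\phi_l=f_l+\sum_{j>l}E_{lj}\phi_j,\qquad L_l=\frac1{a_l}\Big(A_l-\frac{\lambda+q_{ll}}{d_l}\Big),\qquad\phi|_{\partial\Omega}=0,\tag{8}
$$

with

$$
\|f\|\le C\big(\|(\mathcal A-\lambda)\psi\|_\Lambda+\Lambda^{-1}\|\psi\|_\Lambda\big),\qquad
\mathcal C\psi=a_1\sum_l\mathcal T_{1l}\,\partial_\nu\phi_l .\tag{9}
$$

The entries above the diagonal of $Q$ have been placed in $f$. The $E_{lj}$ are first-order operators with uniformly smooth coefficients. For $n=3$, hypothesis (H3) makes $\mathcal T$ constant and the $E_{lj}$ of order zero. Accordingly, put $\vartheta=1$ if $n\le2$ and $\vartheta=1/k$ if $n=3$.

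**Lemma 2.** *Assume (H1)–(H3). Let $\eta=\min_{i\ne l}|\arg d_i-\arg d_l|$, suppose that $\max_l|\arg d_l|\le C\eta$, and put $\omega=\min\{\eta\Lambda,k\}$. If $\Lambda$ and $\omega/\vartheta$ are large enough, then for all $\lambda$ as above and all $\psi$ in the domain of $\mathcal A$,*

$$
\|\psi\|_\Lambda\le C\big(\omega^{-1}\|(\mathcal A-\lambda)\psi\|_\Lambda+\|\mathcal C\psi\|\big).\tag{10}
$$

*The constants are uniform when the entries of $Q$ on and above the diagonal range over a bounded subset of $C^1$.*

*Proof:* Put $\lambda_l(x)=\lambda/(d_la_l(x))$ and $N_l(v)=\|v\|+k^{-1}\|L_lv\|$. Integration by parts gives

$$
\|\nabla v\|\le C\big(k\|v\|+N_l(v)\big).\tag{11}
$$

Since $A_l$ is self-adjoint, $\|(A_l-\operatorname{Re}\mu)v\|\le\|(A_l-\mu)v\|$. Hence both $(\Delta+\lambda_l)v$ and $(\Delta+\operatorname{Re}\lambda_l)v$ have norm at most $CkN_l(v)$.

For a smooth vector field $V$ and $v,w\in H^2\cap H_0^1$, Rellich's identity reads

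$$
\int_\Omega(V\!\cdot\!\nabla v)\Delta w+(V\!\cdot\!\nabla w)\Delta v=\int_{\partial\Omega}(V\!\cdot\!\nu)\,\partial_\nu v\,\partial_\nu w+O(\|\nabla v\|\|\nabla w\|).\tag{12}
$$

Take $w=\bar v$ and a real $V$ extending $\nu$, and integrate $\operatorname{Re}\lambda_l\,V\cdot\nabla|v|^2$ by parts. We obtain

$$
\|\partial_\nu v\|^2\le CkN_l(v)\big(k\|v\|+N_l(v)\big).\tag{13}
$$

Next we show that, for $j>l$,

$$
\Big|\int_\Omega a_l(E_{lj}v)\,w\Big|\le C\vartheta N_j(v)N_l(w).\tag{14}
$$

In (12), replace $\Delta v$ by $-\lambda_jv$ and $\Delta w$ by $-\lambda_lw$. Using (11), (13) and one integration by parts, we find
$$\int_\Omega(\lambda_j-\lambda_l)(V\cdot\nabla v)\,w=O\big(k^2N_j(v)N_l(w)\big).$$
The function $k^2/(\lambda_j-\lambda_l)$ is uniformly smooth and can be absorbed into $V$. This proves (14) with $\vartheta=1$.

For $n=3$ and a smooth function $\beta$, use instead
$$\int_\Omega\beta(wA_1v-vA_1w)=\int_\Omega a_1\nabla\beta\cdot(w\nabla v-v\nabla w).$$
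It gives $|\lambda/d_j-\lambda/d_l|\,|\int\beta vw|\le CkN_j(v)N_l(w)$, which is (14) with $\vartheta=1/k$.

Choose $i$ so that $\arg d_i$ is closest to $\arg\lambda$. For $l\ne i$, the number $\lambda/d_l$ is at distance at least $c\eta\Lambda$ from the spectrum of the self-adjoint operator $A_l-\operatorname{Re}(q_{ll}/d_l)$. Also $\operatorname{Im}(q_{ll}/d_l)=O(\eta)$. Consequently,
$$N_l(L_l^{-1}g)\le C\omega^{-1}\|g\|.$$
The operator $L_l$ is symmetric for the bilinear form $\int a_lvw$. Testing (8) against $L_l^{-1}g$ and using (14), we get

$$
\|\phi_l\|\le C\omega^{-1}\Big(\|f\|+\vartheta\sum_{j>l}N_j(\phi_j)\Big),\qquad l\ne i.\tag{15}
$$

Set
$$\Theta=\|\phi_i\|+\omega^{-1}\|f\|,\qquad\Theta'=\omega^{-1}\|f\|+(\vartheta/\omega+1/k)\,\Theta.$$
Downward induction in $l$, using (8), (11) and (15), gives $N_l(\phi_l)\le C\Theta$ for all $l$. For $l\ne i$, estimates (15), (11) and (13) then yield

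$$
\|\phi_l\|+k^{-1}\|\nabla\phi_l\|\le C\Theta',\qquad k^{-1}\|\partial_\nu\phi_l\|\le C\sqrt{\Theta\Theta'} .
$$

In particular, $\|L_i\phi_i\|\le Ck\Theta'$. Moreover,
$$k\|\phi_i\|\le C\big(\|L_i\phi_i\|+\|\partial_\nu\phi_i\|_{L^2(\Gamma)}\big).$$
This follows from (H2) if $\operatorname{Re}(\lambda/d_i)\ge|\lambda/d_i|/2$, and from the spectral theorem otherwise. Solving the identity in (9) for $\partial_\nu\phi_i$, we conclude that
$$\Theta\le C\big(\Theta'+\sqrt{\Theta\Theta'}+\|\mathcal C\psi\|\big).$$
Since $\vartheta/\omega+1/k$ is small, this gives $\Theta\le C(\omega^{-1}\|f\|+\|\mathcal C\psi\|)$. Finally, the term $\Lambda^{-1}\|\psi\|_\Lambda$ in (9) is absorbed because $\omega\Lambda\ge k$. ∎

We return to real $d$ and define the feedback. Given $\delta\ge1$, let $\alpha_j$ be the first cut with $\alpha_j\ge4(\delta+c_0)$. Following the Gramian construction of Slemrod (1974), set

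$$
W=d_1^2\int_0^{1/\alpha_j}e^{-2\delta t}e^{tA_{(j)}^\top}C_{(j)}^\top C_{(j)}e^{tA_{(j)}}\,dt,\qquad u=d_1C_{(j)}W^{-1}Z .\tag{16}
$$

This law uses finitely many modes of the state and finitely many boundary shape functions.

**Theorem 1.** *Assume (H1)–(H3). Let $\gamma_*=2/3$ if $n\le2$, and $\gamma_*=17/18$ if $n=3$. For almost every $d\in\mathcal O$ and every $\gamma\in(\gamma_*,1)$, there is $C>0$ such that the following hold.*

*(i) The Kalman indices satisfy $p_j\le C\alpha_j^\gamma$.*

*(ii) For every $\delta\ge1$, the matrix $W$ is invertible, and the closed loop (1), (16) satisfies*
$$\|z(t)\|+\|u(t)\|_{L^2(\Gamma)}\le e^{C\delta^\gamma-\delta t}\|z^0\|,\qquad t\ge0,\quad z^0\in L^2 .$$

*(iii) For every $T\in(0,1]$, switching between the laws (16) at times independent of $z^0$ gives $z(T)=0$ for all $z^0\in L^2$, with*
$$\sup_{t<T}\big(\|z(t)\|+\|u(t)\|_{L^2(\Gamma)}\big)\le\exp\big(CT^{-\gamma/(1-\gamma)}\big)\|z^0\| .$$

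*Suppose that (H1)–(H3) hold for the whole boundary, that $\partial\Omega$ is connected and real analytic, and that the coefficients are real analytic near $\overline\Omega$. Then (i)–(iii) hold for every nonempty open $\Gamma\subset\partial\Omega$.*

In particular, (1) is null controllable in every positive time. No smallness, dissipativity or spectral gap condition is imposed, and the couplings $q_i$ may vanish or change sign away from the control region when $n\le2$. Complex diffusions appear only in the proof. The feedback (16) is computed from the real system.

### 3.2 Proof of Theorem 1

We begin with the low frequencies, on which Lemma 2 gives no direct information. Call $d$ *bad* if $\mathcal A(d)$ has an eigenfunction in $\ker\mathcal C$.

**Lemma 3.** *Almost every $d\in\mathcal O$ is not bad. For such $d$, all $p_j$ are finite.*

*Proof:* Near any $d^0$, choose a circle $|\lambda|=\rho$ in the resolvent set. The restriction of $(\mathcal A,\mathcal C)$ to the spectral subspace inside this circle is a finite-dimensional pair that depends holomorphically on $d$. It has an unobserved eigenfunction exactly when all maximal minors of its Kalman matrix vanish.

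Consider the connected open set
$$\mathcal D=\{d\in(\mathbb C\setminus\{0\})^m:-\pi/8<\arg d_1<\dots<\arg d_m<\pi/8\}.$$
By Lemma 2, the unobserved eigenvalues are locally bounded on $\mathcal D$. Thus the bad set in $\mathcal D$ is locally a common zero set of holomorphic functions. It either equals $\mathcal D$ or has empty interior.

Suppose that it equals $\mathcal D$. Fix $d\in\mathcal D$ and $0<\varepsilon\le1$. Under $\psi_l\mapsto\varepsilon^{l-1}\psi_l$, the operator $\varepsilon\mathcal A(d/\varepsilon)$ becomes $\mathcal A(d)$ with $q_{li}$ replaced by $\varepsilon^{1+i-l}q_{li}$. By the uniformity in Lemma 2, its unobserved eigenvalues stay bounded as $\varepsilon\to0$. The normalized eigenfunctions are then bounded in $H^2$. In the limit we obtain an unobserved eigenfunction $\psi$ of $\operatorname{diag}\{d_lA_l\}-J$.

Let $\psi_i$ be its last nonzero component. Then $A_i\psi_i=\mu\psi_i$ for some $\mu>0$, and

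$$
\psi_l=(d_lA_l-d_i\mu)^{-1}q_l\psi_{l+1},\qquad l<i .
$$

For fixed $(i,\mu)$, the map $\psi_i\mapsto\mathcal C\psi$ on the eigenspace is holomorphic in $d\in\mathcal D$. Let $d_1,\dots,d_{i-1}\to0$ with fixed arguments. The resolvents converge strongly on $H^2\cap H_0^1$ to $-1/(d_i\mu)$, so the map converges to
$$\psi_i\mapsto(-d_i\mu)^{1-i}a_1q_1\cdots q_{i-1}\,\partial_\nu\psi_i|_\Gamma.$$
This limit is injective by (H1) and (H2). The map is therefore injective for almost every $d\in\mathcal D$. Since there are only countably many pairs $(i,\mu)$, we have a contradiction.

Every complex neighborhood of a real point $d^0$ meets $\mathcal D$. Hence the minors above do not all vanish identically, and their real zero set is null. A countable covering, with $\rho\to\infty$, proves the first assertion. The second is the finite-dimensional Hautus test. ∎

For the high frequencies, fix $\gamma\in(\gamma_*,1)$ and a small $\epsilon>0$. In all exponents below, read $n=2$ when $n=1$. Fix a compact set $\mathcal O'\subset\mathcal O$. For $d$ in a small neighborhood of $\mathcal O'$, consider the curve

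$$
d(\zeta)=(d_le^{l\zeta})_{l=1}^m,\qquad|\operatorname{Re}\zeta|\le3\xi_0,\quad|\operatorname{Im}\zeta|\le5h,\qquad h=1/k .
$$

Here $\xi_0$ is so small that real $\zeta$ keep $d(\zeta)$ in a compact subset of $\mathcal O$. Along this curve $\eta=|\operatorname{Im}\zeta|$. All estimates are uniform in $d$.

Let $I_\Lambda=[\Lambda/2,K^3\Lambda]$ and $\varrho(\lambda)=\operatorname{dist}(\operatorname{Re}\lambda,I_\Lambda)$. Introduce the entire filter

$$
\chi(\lambda)=\frac1{\sqrt{\pi\Lambda}}\int_{I_\Lambda}e^{-(\lambda-\mu)^2/\Lambda}\,d\mu .
$$

Suppose that $\Lambda|\operatorname{Im}\zeta|\le\omega\le5k$. The operator $\mathcal A=\mathcal A(d(\zeta))$ differs from a normal operator by at most $c_0$. Its spectrum is therefore enclosed by the contour
$$\Sigma=\{\lambda:|\arg(\lambda+\Lambda)|=C(1+\omega)/\Lambda\},$$
and for large $C$ the resolvent on $\Sigma$ has norm $O(\Lambda)$ from $L^2$ to $H^2$. On $\Sigma$ we have

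$$
|\operatorname{Im}\lambda|\le C(1+\omega)(1+\varrho/\Lambda),\qquad|\chi(\lambda)|\le Ce^{-\varrho^2/(2\Lambda)} .\tag{17}
$$

For real $s$ and each fixed integer $p\ge0$, Cauchy's formula yields

$$
\|\mathcal Ce^{\mathrm is\mathcal A}\chi(\mathcal A)(1+\mathcal A/\Lambda)^p\|\le C_p\Lambda^2\exp\big(C(1+\omega)|s|+C(1+\omega)^2s^2/\Lambda\big).\tag{18}
$$

The same bound holds without $\mathcal C$. For $|s|\le k$, the exponent is at most $C_1k|s|$, with $C_1$ independent of $p$. For $0<\tau\le k$, define

$$
M_\tau\psi=\Big((I-\chi(\mathcal A))\psi,\ \ s\mapsto e^{-2C_1k|s|}\,\mathcal Ce^{\mathrm is\mathcal A}\chi(\mathcal A)\psi\Big),
$$

where the second component lies in $L^2((-\tau,\tau)\times\Gamma)$. This operator is holomorphic in $\zeta$.

Write $M_\tau\psi=(\psi,0)+G\psi$. Since $s_l((1+\mathcal A/\Lambda)^{-1})\le C\Lambda l^{-2/n}$, estimate (18) with $p=p(\epsilon)$ large gives

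$$
\|G\|\le C\Lambda^2,\qquad\sum_{l>N}s_l(G)\le\tfrac14,\qquad N:=\Lambda^{n/2+\epsilon}.\tag{19}
$$

Let $\underline\omega=\Lambda^\epsilon$ if $n=2$, and $\underline\omega=\Lambda^{-1/6}$ if $n=3$. Put

$$
\tau(\omega)=\Lambda^\epsilon\,\frac{1+\omega}{\omega^2},\qquad S(\omega)=C_2k\,\tau(\omega),
$$

with $C_2$ a large constant.

**Lemma 4.** *If $\omega=\Lambda|\operatorname{Im}\zeta|\in[\underline\omega,k]$ and $\tau(\omega)\le\tau\le k$, then $\sigma_1(M_\tau)\ge e^{-S(\omega)}$ for large $\Lambda$.*

*Proof:* Passing from a resolvent inequality to observability by localization in time is due to Burq and Zworski (2004) and Miller (2005). We use a Gaussian version suited to our non-normal operator.

Let $\|\psi\|=1$ and $\psi'=\chi(\mathcal A)\psi$. We may assume that $\|\psi'\|\ge1/2$. Put $L=C_3/\omega$ with $C_3$ large, and $B=L(1+\omega)$. Then $L^2\ge1/\Lambda$ and $1\le B\le C\Lambda^{1/6}$. For $w\in\mathbb C$, define

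$$
Y(w)=e^{-L^2(\mathcal A-w)^2}\psi',\qquad F(w)=\|Y(w)\|_\Lambda\,e^{-2L^2(\operatorname{Im}w)^2}.
$$

Use (17) and the inequality $(y-b)^2-2b^2\le3y^2-b^2/2$ in Cauchy's formula. This gives

$$
F(w)\le C\Lambda^2\exp\Big(CB^2-\tfrac12L^2(\operatorname{Im}w)^2-\frac{\varrho(w)^2}{8\Lambda}\Big).
$$

On the other hand, $\psi'=L\pi^{-1/2}\int_{\mathbb R}Y(w)\,dw$, so that $\sup F\ge\Lambda^{-C}$. Hence $F$ attains its maximum at a point $w_0$, and with $b=\operatorname{Im}w_0$,

$$
\varrho(w_0)\le\Lambda/4,\qquad L|b|\le C\big(B+\sqrt{\log\Lambda}\big).
$$

By maximality, the holomorphic function $v\mapsto e^{4\mathrm iL^2bv}Y(w_0+v)$ has $\Lambda$-norm at most $e^2\|Y(w_0)\|_\Lambda$ on $|v|\le1/L$. Its derivative at zero is $2L^2(\mathcal A-\bar w_0)Y(w_0)$. Cauchy's inequality gives

$$
\|(\mathcal A-\bar w_0)Y(w_0)\|_\Lambda\le\frac{e^2}{2L}\|Y(w_0)\|_\Lambda .
$$

For $C_3$ large, Lemma 2 with $\lambda=\bar w_0$ therefore implies $\|\mathcal CY(w_0)\|\ge\Lambda^{-C}e^{2L^2b^2}$.

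Now write

$$
\mathcal CY(w_0)=\frac1{2L\sqrt\pi}\int_{\mathbb R}e^{-s^2/(4L^2)-\mathrm isw_0}\,\mathcal Ce^{\mathrm is\mathcal A}\psi'\,ds .
$$

Since $\tau(\omega)=c\Lambda^\epsilon LB$, estimate (18) shows that the region $|s|\ge\tau(\omega)$ contributes at most $\Lambda^Ce^{-c\Lambda^{2\epsilon}}$. The scalar exponential has modulus at most $e^{L^2b^2}$. Thus $\mathcal Ce^{\mathrm is\mathcal A}\psi'$ has norm at least $\Lambda^{-C}$ in $L^2$ over $|s|\le\tau(\omega)$. Inserting the weight in $M_\tau$ proves the claim, because $k\tau(\omega)\ge\Lambda^\epsilon$. ∎

The next lemma brings this information back to real diffusions.

**Lemma 5.** *For $\underline\omega\le\omega\le k/2$ and large $\Lambda$,*

$$
\int_{\mathcal O'}\sum_l\log^+\frac{e^{-2S(\omega)}}{\sigma_l(M_{\tau(\omega)})}\;\mathrm dd\ \le\ C\omega\,\Lambda^{(n-1)/2+2\epsilon}.
$$

*Proof:* Write $S=S(\omega)$ and $\eta=\omega/\Lambda\le h/2$. Restrict $M_{\tau(\omega)}$ to a finite-dimensional subspace, and let $\sigma_l(\zeta)$ be the singular values of the restriction. All bounds below are independent of the subspace. By (19) and the min–max principle,

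$$
\sum_l\log^+\sigma_l\le CN\log\Lambda,\qquad\sum_l\log^+\frac1{\sigma_l}\le N\log^+\frac1{\sigma_1}+1,\qquad\sum_l|1-\sigma_l^2|\le\Lambda^C .
$$

For $t>0$, put
$$\Phi_t(\zeta)=\frac12\sum_l\log\frac{\sigma_l^2+t}{1+t}.$$
Up to a constant, $\Phi_t$ is the logarithm of the norm of the top exterior power of the holomorphic map $(M_\tau,\sqrt t\,I)$. It is therefore smooth and subharmonic.

We have $\Phi_t\le CN\log\Lambda$ everywhere. Lemma 4 with $\omega=k$ gives $\Phi_t\ge-CN\Lambda^\epsilon$ on the line $\operatorname{Im}\zeta=h$. Write $\zeta=\xi+\mathrm iy$, and apply the submean inequality on disks of radius $3h$ centered on that line. Uniformly in $t$, we obtain

$$
\iint_{|\xi|\le2\xi_0,\ |y|\le h}|\Phi_t|\le ChN\Lambda^\epsilon .\tag{20}
$$

Let $\rho\ge0$ be smooth, equal to $1$ on $[-\xi_0,\xi_0]$ and supported in $(-2\xi_0,2\xi_0)$. Test $\Delta\Phi_t\ge0$ against $\rho(\xi)$ times a cutoff in $y/h$. By (20),

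$$
\iint_{|y|\le h/2}\rho\,\Delta\Phi_t\le Ch^{-1}N\Lambda^\epsilon .\tag{21}
$$

Now set $\Psi=\Phi_{e^{-4S}}-\Phi_t$ for $0<t<e^{-4S}$. Then $\Delta\Psi\ge-\Delta\Phi_t$, and
$$\Psi=\frac12\sum_l\int_t^{e^{-4S}}\frac{1-\sigma_l^2}{(\sigma_l^2+t')(1+t')}\,dt'.$$
This formula shows that $\Psi\ge-1$ everywhere. On $y=\pm\eta$, Lemma 4 gives $\sigma_1\ge e^{-S}$, so that $\Psi\le\Lambda^Ce^{-2S}\le1$ there.

Integration by parts yields

$$
\int\rho(\xi)\big(\Psi(\xi+\mathrm i\eta)+\Psi(\xi-\mathrm i\eta)-2\Psi(\xi)\big)\,d\xi=\iint(\eta-|y|)_+\big(\rho\,\Delta\Psi-\rho''\Psi\big).
$$

Together with (20) and (21), this implies

$$
\int\rho(\xi)\Psi(\xi)\,d\xi\le C+C\frac\eta hN\Lambda^\epsilon\le C\omega\Lambda^{(n-1)/2+2\epsilon}.
$$

As $t\downarrow0$, the limit of $\Psi$ is at least $\sum_l\log^+(e^{-2S}/\sigma_l)-1$. Use Fatou's lemma, and then exhaust $L^2$ by increasing subspaces. This proves the desired bound for the integral along each real curve $d(\xi)$, $|\xi|\le\xi_0$. It remains to integrate over $d$ with respect to $\prod_l\mathrm dd_l/d_l$, which is invariant under $d\mapsto d(\xi)$. ∎

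We use Lemma 5 with the two values
$$\omega_1=\underline\omega,\qquad\omega_2=\Lambda^{1-\gamma+2\epsilon},$$
and write $\tau_i=\tau(\omega_i)$. Let $\kappa=1/2$ if $n=2$ and $\kappa=5/6$ if $n=3$. Apply Markov's inequality and the Borel–Cantelli lemma along $\Lambda=K^{j-2}$. For almost every $d\in\mathcal O'$ and all large $j$, we obtain

$$
\sigma_1(M_{\tau_1})\ge\exp(-\Lambda^{\kappa+5\epsilon}),\tag{22}
$$

$$
\sum_l\log^+\frac{e^{-2S(\omega_2)}}{\sigma_l(M_{\tau_2})}\le\Lambda^{(n+1)/2-\gamma+5\epsilon}.\tag{23}
$$

Note that $3\gamma_*=(n+1)/2+\kappa$. We may therefore take $\epsilon$ so small that

$$
3\gamma>\tfrac{n+1}2+\kappa+11\epsilon,\qquad\gamma>\kappa+6\epsilon .\tag{24}
$$

Fix such a $d$, not bad. Put $\widehat{\mathcal A}=\mathcal A/\alpha_j$ and $R=\Lambda^\gamma$, where $\Lambda=K^{j-2}$.

**Lemma 6.** *For all large $j$ and every $\psi\in\operatorname{Ran}(\Pi_j-\Pi_{j-2})$,*
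$$\|\psi\|\le e^R\max_{l\le R}\|\mathcal C\widehat{\mathcal A}^{\,l}\psi\| .$$

*Proof:* On the rectangle associated with this range, $|1-\chi|\le Ce^{-\Lambda/4}$. By (4), every unit vector $y$ in the range satisfies

$$
\|M_\tau y\|\le\sup_{|s|\le\tau}\|\mathcal Ce^{\mathrm is\mathcal A}y\|+e^{-\Lambda/5}.\tag{25}
$$

Suppose that the claim fails for a unit vector $\psi$. Put
$$H=\Lambda^{\kappa+6\epsilon},\qquad r=\lfloor R/(4H)\rfloor.$$
Orthonormalize $\psi,\widehat{\mathcal A}\psi,\dots$ by Arnoldi's recursion:

$$
e_0=\psi,\qquad\beta_le_{l+1}=\widehat{\mathcal A}e_l-\sum_{i\le l}\langle\widehat{\mathcal A}e_l,e_i\rangle e_i,\qquad\beta_l\ge0 .
$$

By (4), $\|\widehat{\mathcal A}\|\le e^{Ck}$ on the range, and $k=o(H)$. Suppose that $l\le r$ and $\beta_0,\dots,\beta_{l-1}\ge e^{-H}$. Then $e_l=P_l(\widehat{\mathcal A})\psi$, where $P_l$ has degree $l$ and the moduli of its coefficients sum to at most $e^{2Hl}\le e^{R/2}$. In particular, $\|\mathcal Ce_l\|\le e^{-R/2}$.

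*The recursion cannot stop early.* Assume that $\beta_l<e^{-H}$ for a first index $l<r$. Take a unit eigenvector $y$ of the orthogonal compression of $\mathcal A$ to $\operatorname{span}\{e_0,\dots,e_l\}$, with eigenvalue $\lambda$. Then

$$
|\operatorname{Im}\lambda|\le c_0,\qquad\|(\mathcal A-\lambda)y\|\le\alpha_je^{-H},\qquad\|\mathcal Cy\|\le\sqrt r\,e^{-R/2}.
$$

Duhamel's formula and (4) give, for $|s|\le k$,
$$\|\mathcal Ce^{\mathrm is\mathcal A}y\|\le e^{Ck}\big(e^{-H}+\sqrt r\,e^{-R/2}\big).$$
By (25), $\|M_{\tau_1}y\|\le e^{-H/2}$. This contradicts (22).

*The recursion cannot run for $r$ steps either.* We now know that $e_0,\dots,e_{r-1}$ are defined and orthonormal. Observe that $\alpha_j\tau_2\le CR\Lambda^{-\epsilon}$. For $l<r$ and $|s|\le\tau_2$, Taylor expansion and (4) give

$$
\|\mathcal Ce^{\mathrm is\mathcal A}\widehat{\mathcal A}^{\,l}\psi\|\le e^{-R}\sum_{i\le R/2}\frac{(\alpha_j\tau_2)^i}{i!}+2^re^{Ck}\sum_{i>R/2}\frac{(2\alpha_j\tau_2)^i}{i!}\le e^{-R+o(R)} .
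$$

By (25), $M_{\tau_2}$ has norm at most $e^{-R/3}$ on $\operatorname{span}\{e_0,\dots,e_{r-1}\}$. Hence $\sigma_r(M_{\tau_2})\le e^{-R/3}$. Since $S(\omega_2)=o(R)$, the left side of (23) is at least
$$rR/4\ge c\Lambda^{2\gamma-\kappa-6\epsilon}.$$
This contradicts (24). ∎

We can now prove the assertions of the theorem.

*Proof of (i).* Let $\psi\in X_j$ be a unit vector. Split it as
$$\psi'=\Pi_{j-2}\psi,\qquad\psi''=(\Pi_{j-1}-\Pi_{j-2})\psi,\qquad\psi'''=(\Pi_j-\Pi_{j-1})\psi.$$
Choose an integer $b=O(K^{j\gamma})$ that exceeds both $R$ and the exponent in (4). Put

$$
p=p_{j-1},\qquad q=4p+2b,\qquad\varepsilon=\max_{l\le q+b}\|\mathcal C\widehat{\mathcal A}^{\,l}\psi\| .
$$

Lemma 6, together with (4) applied to $\psi'$, gives
$$\|\widehat{\mathcal A}^{\,q}(\psi''+\psi''')\|\le e^b\big(\varepsilon+e^b(4/K^2)^q\big).$$
Applying (4) to $(\alpha_j/\lambda)^q$ on the top band, we get
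$$\|\psi'''\|\le e^{3b}\big((2K)^q\varepsilon+(8/K)^q\big).$$
The definition of $p_{j-1}$ gives
$$\|\psi'+\psi''\|\le(2eK)^p\big(\varepsilon+2^pe^b\|\psi'''\|\big).$$
Adding these estimates,

$$
1\le3K^{2p}e^{4b}\big((2K)^q\varepsilon+K^{-q/2}\big).
$$

The second term on the right equals $3(e^4/K)^b\le1/2$. It follows that $\varepsilon\ge K^{-10p-5b}$, and so

$$
p_j\le11(\log K)(p_{j-1}+b)\le\tfrac12K^\gamma p_{j-1}+CK^{j\gamma}.
$$

The initial index is finite by Lemma 3, so $p_j=O(K^{j\gamma})$. Countably many choices of $\mathcal O'$ and $\gamma$ give a single exceptional null set.

*Proof of (ii).* Use (i) with an exponent in $(\gamma_*,\gamma)$. For a unit vector $\psi\in X_j$, let $g(t)=\mathcal Ce^{t\widehat{\mathcal A}}\psi$. By (4), $\|g\|\le e^{C\sqrt{\alpha_j}}$ on $|t|\le3$. By (7) and Cauchy's inequality,
$$\sup_{|t|\le1}\|g(t)\|\ge e^{-p_j}/p_j!\ge e^{-C\alpha_j^\gamma}.$$
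The two-constants theorem on $\{|t|<3\}\setminus[0,1]$ gives a lower bound of the same form for $\sup_{[0,1]}\|g\|$. The upper bound on $g'$ then gives one for $\|g\|_{L^2(0,1)}$. Since $\alpha_j\le C\delta$, we conclude that

$$
e^{-C\delta^\gamma}I\le W\le e^{C\delta^\gamma}I .
$$

With $F=\delta I-A_{(j)}^\top$, integration in (16) gives $FW+WF^\top\le d_1^2C_{(j)}^\top C_{(j)}$. Hence $e^{2\delta t}Z^\top W^{-1}Z$ is nonincreasing along (6), (16). This proves the required bound for $Z$ and $u$, and so for $\langle z,\Pi_j\psi\rangle$ with any unit $\psi\in L^2$.

For the remaining modes, (2) and (5) imply
$$\|\mathcal Ce^{-t\mathcal A}(I-\Pi_j)\|\le e^{C\sqrt{\alpha_j}}t^{-3/4}e^{-2\delta t}.$$
Testing (3) with $(I-\Pi_j)\psi$ completes the proof of (ii).

*Proof of (iii).* We use the scheme of Lebeau and Robbiano (1995) in feedback form, as in Coron and Nguyen (2017). Let $C\ge1$ be the constant in (ii). On consecutive intervals, apply (16) with
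$$\delta_i=2^i\delta_0\quad\text{for a time}\quad T_i=4C\delta_i^{\gamma-1}.$$
Choose $\delta_0$ so that $\sum_iT_i=T$. Then $1\le\delta_0\le C'T^{-1/(1-\gamma)}$.

The $i$-th interval multiplies the norm of the state by at most $e^{-3C\delta_i^\gamma}$. On the next interval, the overshoot is at most $e^{2C\delta_i^\gamma}$. Thus $z(t)\to0$ as $t\uparrow T$, and $\|z\|+\|u\|\le e^{C\delta_0^\gamma}\|z^0\|$ throughout.

*The analytic case.* We propagate smallness along the boundary, as in Apraiz et al. (2014). For $\psi\in X_j$, the function $U(s,\cdot)=\cosh(s\sqrt{\mathcal A})\psi$ solves the strongly elliptic system $U_{ss}-\mathcal AU=0$ with zero lateral data. By (4), its norm is at most $e^{C\sqrt{\alpha_j}}\|\psi\|$ for $|s|\le1$.

By analytic regularity up to the boundary (Morrey and Nirenberg (1957)), $a_1\partial_\nu\psi_1$ extends holomorphically to a fixed complex neighborhood of $\partial\Omega$, with a bound of the same form. Apply the two-constants theorem along a finite chain of charts of the connected manifold $\partial\Omega$. For some $\theta>0$ independent of $j$, it gives

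$$
\|a_1\partial_\nu\psi_1\|_{L^2(\partial\Omega)}\le\big(e^{C\sqrt{\alpha_j}}\|\psi\|\big)^{1-\theta}\|\mathcal C\psi\|^\theta .
$$

Insert this inequality, for each $\widehat{\mathcal A}^{\,l}\psi$, into (7) for the whole boundary. The index for $\Gamma$ is then at most $C(p_j+\sqrt{\alpha_j})$, where $p_j$ is the index for $\partial\Omega$. So (i) holds for $\Gamma$. The proofs of (ii) and (iii) used only (i), and they apply unchanged. ∎

**Remark 1.** The transformation of Kitsos and Fridman (2022a) is polynomial in the scalar eigenvalues, and uses an internal input to make the diffusions equal. The transformation $\mathcal T(x)$ also solves a Sylvester equation, but it exploits the differences $d_la_l-d_ia_i$ to separate the equations. Its spatial derivatives produce the first-order terms in (8), which are controlled by (14). The restriction in (H3) removes those terms. This allows $\omega\ll1$ in Lemma 2, which is what makes $\kappa<1$ in (22) when $n=3$.

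## 4. Illustration

Let $\Omega$ be the unit disk and $m=3$. Take

$$
a_i=1+(i-1)|x|^2,\qquad
Q(x)=\begin{pmatrix}100&4&8x_2\\2+x_1&10+x_2&2\\0&|x|^2-\tfrac12&200\end{pmatrix}.
$$

The diffusion profiles are not proportional, the coupling contains feedback loops, and $q_2$ changes sign inside the disk. Every $d$ with $0<d_1<d_2<d_3$ belongs to $\mathcal O$, and (H1) holds on the whole circle.

To check (H2) on the circle, let $g=(A_i-\mu)v$ and use the multiplier $x\cdot\nabla v+v$. Since $2a_i-x\cdot\nabla a_i=2$, we obtain

$$
2\|\nabla v\|^2=\int_{\partial\Omega}a_i|\partial_\nu v|^2+2\operatorname{Re}\int_\Omega g\,\overline{(x\cdot\nabla v+v)} .
$$

Together with Poincaré's inequality and $\mu\|v\|^2\le C\|\nabla v\|^2+\|g\|\|v\|$, this gives (H2).

All data are analytic. By Theorem 1, for almost every $d_1<d_2<d_3$, all three states can be brought to zero in any positive time by acting on the first state along any fixed arc, however short.

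## 5. Conclusion

Under (H1)–(H3), the diffusion constants that obstruct boundary null controllability of (1) form a null subset of $\mathcal O$. For all other admissible constants, the Kalman index of the slow modes grows sublinearly with the spectral cut. A modal Gramian feedback then gives rapid stabilization, and finite-time stabilization after switching.

The argument does not identify the exceptional set, and we do not claim that the exponents $2/3$ and $17/18$ are optimal. We have not removed (H2) for smooth nonanalytic data. Nor have we treated variable subdiagonal couplings or unequal profiles in dimension three, or any dimension above three.
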